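# Sharp Tail Bounds for Problem-Parameter-Free Federated Learning with Normalized Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

Problem-parameter-free federated learning (FL) aims to train a model in a single run, without tuning. However, the guarantees for PAdaMFed and PAdaMFed-VR (Yan et al., 2025) hold in expectation and say little about a single run. We prove matching upper and lower tail bounds under smoothness and bounded variance, allowing arbitrary heterogeneity and partial participation. Fix the problem constants, let $M$ be the total number of samples used in training, and let the number of rounds be large relative to the system constants.

1) With its published stepsizes, PAdaMFed has worst-case error $\Theta(M^{-1/4}+M^{-3/4}\log^2(1/\delta))$ at confidence $1-\delta$, as long as this quantity is $O(1)$. The published rate therefore holds with failure probability $\exp(-M^{1/4})$, without clipping, and this exponent is optimal.

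2) Under sample-wise smoothness, with full participation or a fixed number of local steps, the corresponding error of PAdaMFed-VR is $\Theta(M^{-1/3}\log^2(1/\delta))$. This holds when $\delta$ is below a fixed negative power of $M$ and the quantity is $O(1)$.

3) In that range of $\delta$, and for small $\epsilon$, retuning cannot bring either algorithm below $\Omega(\epsilon^{-3}\log(1/\delta))$ samples, even for its best iterate. This covers all constant tunings whose global step is at most the natural length scale of the problem. PAdaMFed-VR can be tuned to attain the bound.

## 1 Introduction

In federated learning, tuning is expensive because every trial occupies a population of clients. Yan et al. (2025) addressed this with PAdaMFed, which combines control variates (Karimireddy et al., 2020), client-side momentum (Cheng et al., 2024), and normalized updates (Cutkosky & Mehta, 2020). Its stepsizes depend only on the number $S$ of clients per round, the number $K$ of local steps, and the number $T$ of rounds. Its expected gradient norm is $O((SKT)^{-1/4})$ for large $T$.

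A method that is run only once also needs a guarantee for that run. Markov's inequality gives one at the cost of a factor $1/\delta$. Under finite-moment assumptions, a polynomial loss is unavoidable for SGD (Sadiev et al., 2023; Jin et al., 2026; Wu, 2026). Logarithmic dependence is known for normalized methods that clip gradients (Cutkosky & Mehta, 2021) or replace momentum by large minibatches (Hübler et al., 2025).

PAdaMFed does neither. It normalizes its steps, but stores raw gradients in the momentum and the control variates. One extreme sample can therefore steer every client for many rounds. This paper determines what that effect costs.

### 1.1 Main Contributions

Let $\gamma$ be the global stepsize, $\beta$ the momentum parameter, $L$ the smoothness constant, $\Delta$ the initial gap, and $N$ the number of clients. Define the *memory length* $H=\max\{1/\beta,N/S\}$.

1) **Upper bound.** For both algorithms and every constant tuning, confidence $1-\delta$ costs only the additive term $L\gamma H^2\log^2(1/\delta)/T$ (Theorem 1).

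2) **Matching lower bound.** A two-dimensional example with identical clients attains this term, up to the trivial level $\sqrt{L\Delta}$. It requires $H\ge4$, $\gamma\le\sqrt{\Delta/L}$, and polynomially small $\delta$. It covers all $N,S,K$ and all local stepsizes. When $\beta\le S/(2N)$, it makes every iterate bad (Theorem 2).

3) **Consequences.** We obtain the tail laws of the published tunings (Corollary 1) and the limit of retuning (Corollary 2). In particular, the worst-case ranking of the two algorithms reverses at high confidence.

## 2 Problem Setup

The objective is $f=\frac1N\sum_{i=1}^N f_i$, where $f_i(\theta)=\mathbb E_{\xi_i\sim\mathcal D_i}F(\theta;\xi_i)$ and $f(\theta^0)-\inf f\le\Delta$. We use the assumptions of Yan et al. (2025), with $L,\Delta,\sigma>0$.

**Assumption 1** (Sample-wise smoothness). Every $\nabla F(\cdot\,;\xi_i)$ is $L$-Lipschitz.

**Assumption 2** (Standard smoothness). Every $\nabla f_i$ is $L$-Lipschitz.

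**Assumption 3** (Stochastic gradient). For all $i$ and $\theta$, the vector $\nabla F(\theta;\xi_i)$ has mean $\nabla f_i(\theta)$ and variance at most $\sigma^2$.

An *instance* may have any dimension. It satisfies Assumptions 2 and 3 for PAdaMFed, and Assumptions 1 and 3 for PAdaMFed-VR. Samples and client selections are drawn independently. The error of a run is

$$A_T=\frac1T\sum_{t=0}^{T-1}\|\nabla f(\theta^t)\|.$$

Let $Q(\delta)$ be the least $r$ such that $\mathbb P(A_T>r)\le\delta$ on every instance. Define $Q_{\min}(\delta)$ in the same way for $\min_{t<T}\|\nabla f(\theta^t)\|$. Then $Q_{\min}\le Q$, and a lower bound on $Q_{\min}$ applies to every rule for selecting an iterate. The initial point gives $Q_{\min}\le\sqrt{2L\Delta}$, so we cap lower bounds at this scale.

Throughout, $0<\delta\le1/2$ and

$$u=\log(1/\delta),\qquad p=S/N,\qquad M=SKT.$$

The letters $c,C$ denote positive absolute constants.

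## 3 Algorithms under Study

### 3.1 PAdaMFed

A *tuning* consists of $\gamma,\eta>0$ and $\beta\in(0,1]$. Client $i$ initializes $c_i^{-1}$ as the average of $K$ stochastic gradients at $\theta^0$. Set $c^t=\frac1N\sum_i c_i^t$, $g^{-1}=c^{-1}$, and $\theta^{-1}=\theta^0$. Write $\mathsf N(v)=v/\|v\|$, with $\mathsf N(0)=0$.

In round $t$, a uniformly random set $\mathcal S_t$ of $S$ clients starts from $\theta_i^{t,0}=\theta^t$. For $k=0,\dots,K-1$, each computes

$$g_i^{t,k}=\beta\big(\nabla F(\theta_i^{t,k};\xi_i^{t,k})-c_i^{t-1}+c^{t-1}\big)+(1-\beta)g^{t-1},\qquad \theta_i^{t,k+1}=\theta_i^{t,k}-\eta\,\mathsf N(g_i^{t,k}).\tag{1}$$

Each participant sets $c_i^t=\frac1K\sum_k\nabla F(\theta_i^{t,k};\xi_i^{t,k})$, and the other control variates are unchanged. Writing $\operatorname{avg}$ for the average over $i\in\mathcal S_t$ and $k$, the server sets

$$g^t=\operatorname{avg}g_i^{t,k},\qquad \theta^{t+1}=\theta^t-\gamma\operatorname{avg}\mathsf N(g_i^{t,k}).\tag{2}$$

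Thus $\|\theta^{t+1}-\theta^t\|\le\gamma$, and $\|\theta_i^{t,k}-\theta^t\|\le D:=\eta(K-1)$ for $k<K$.

### 3.2 PAdaMFed with Variance Reduction

PAdaMFed-VR adds to $g_i^{t,k}$ the correction

$$(1-\beta)\big(\nabla F(\theta_i^{t,k};\xi_i^{t,k})-\nabla F(\theta^{t-1};\xi_i^{t,k})\big)\tag{3}$$

and again uses (2). This is the recursion analyzed in Appendix B of Yan et al. (2025). Line 16 of their printed Algorithm 2 omits the correction from the server momentum. We study the analyzed version.

## 4 Theoretical Results and Comparisons with Prior Work

### 4.1 Theoretical Results

Let $K'=1$ if $S=N$, and $K'=K$ otherwise. We collect the terms that do not involve $\delta$ in

$$\mathcal E=\sigma\sqrt{\frac{\beta}{SK}}+\beta\sigma+\frac{\sigma}{\beta T\sqrt{NK}}+L(\gamma+D)+\Big(\sqrt{\frac\beta S}+\beta\Big)\frac{L\gamma}{p}+\mathcal E'.$$

Here $\mathcal E'=L\gamma/\beta$ for PAdaMFed, and $\mathcal E'=LD/\beta+L\gamma\sqrt{K'/(\beta SK)}$ for PAdaMFed-VR.

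**Theorem 1.** *For both algorithms, all $N,S,K,T$, and every tuning,*

$$Q(\delta)\le C\left(\frac{\Delta}{\gamma T}+\mathcal E+\frac{L\gamma H^2u^2}{T}\right).$$

**Theorem 2.** *The following hold for both algorithms and all $N,S,K,T$, already on instances with identical clients that satisfy Assumption 1.*

*(i) For every tuning,*

$$Q_{\min}(\delta)\ge c\min\Big\{\sqrt{L\Delta},\ \frac{\Delta}{\gamma T}+\frac{\sigma}{\sqrt{SKH}}\Big\}.$$

*(ii) Suppose that $H\ge4$, $L\gamma^2\le\Delta$, and $u\ge u_0:=600\log\big(2NKT(1+\sqrt{L\Delta}/\sigma)\big)$. Then*

$$Q(\delta)\ge c\min\Big\{\sqrt{L\Delta},\ \frac{L\gamma H^2u^2}{T}\Big\}.$$

*If also $\beta\le p/2$, the same bound holds for $Q_{\min}(\delta)$.*

**Corollary 1** (Published tunings). *Let $T\ge\max\{(SK)^3,\,16KN^2/S,\,L/\Delta\}$.*

*(a) For PAdaMFed with $\eta=1/(K\sqrt T)$, $\gamma=(SK)^{1/4}T^{-3/4}$, and $\beta=\sqrt{SK/T}$,*

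$$c'\min\Big\{1,\ \frac1{M^{1/4}}+\frac{u^2}{M^{3/4}}\Big\}\le Q_{\min}(\delta)\le Q(\delta)\le C\Big(\frac{\Delta+L+\sigma}{M^{1/4}}+\frac{Lu^2}{M^{3/4}}\Big),$$

*where $c'>0$ depends only on $L,\Delta,\sigma$.*

*(b) For PAdaMFed-VR with $\eta=1/(KT)$ and $\gamma=\beta=(SK)^{1/3}T^{-2/3}$, and for $u\ge u_0$,*

$$c\min\Big\{\sqrt{L\Delta},\ \frac{Lu^2}{M^{1/3}}\Big\}\le Q_{\min}(\delta)\le Q(\delta)\le C\,\frac{\Delta+\sigma+L\sqrt{K'}+Lu^2}{M^{1/3}}.$$

**Corollary 2** (The limit of retuning). *Define*

$$T_\star=\frac{\sqrt{L\Delta}\,\sigma^2}{SK\epsilon^3}\log\frac1\delta .$$

*Let $\epsilon\le c\min\{\sqrt{L\Delta},\sigma/\sqrt{NK}\}$ and $u\ge u_0$. For either algorithm, any tuning with $L\gamma^2\le\Delta$ and $Q_{\min}(\delta)\le\epsilon$ requires $T\ge cT_\star$. The tuning may depend on all parameters, including $\delta$.*

*Conversely, fix $L,\Delta,\sigma,N,S,K$ and take $\epsilon$ small enough. With $T=\lceil T_\star\rceil$, some tuning with $L\gamma^2\le\Delta$ gives $Q(\delta)\le C\epsilon$. This holds for PAdaMFed-VR when $u\ge\log(1/\epsilon)$, and for PAdaMFed when $u\ge\sqrt{L\Delta}/\epsilon$.*

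**Remark 1.** Under the conditions of Corollary 1, PAdaMFed keeps its rate $M^{-1/4}$ exactly when $u=O(M^{1/4})$. PAdaMFed-VR has the larger worst-case error, by an unbounded factor, when $M^{1/24}\ll u\ll M^{3/8}$.

**Remark 2.** For $S<N$, the factor $\sqrt{K'}$ does not appear in Theorem 2 of Yan et al. (2025). It comes from sampling clients in (3), a source of variance that local steps do not average out. A corresponding loss appears in Cheng et al. (2024). We do not prove that this factor is necessary, nor that every term of $\mathcal E$ is tight.

### 4.2 Proof Sketch

A normalized step pays for the error in its direction only up to the size of the true gradient. While gradients stay below a level $\lambda$, it therefore suffices to sum errors truncated at $\lambda$.

These errors are strongly dependent. We control them with a potential that measures the noise stored in the momentum and the control variates, and that dissipates on the time scale $H$. A supermartingale then bounds the deviation of the truncated sum by $O(H\lambda u)$.

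Smoothness gives $\|\nabla f\|^2\le2L(f-\inf f)$. Hence this deviation can push gradients only to a level $\lambda$ with $\lambda^2\lesssim L\gamma H\lambda u$. Substituting $\lambda\approx L\gamma Hu$ produces the squared logarithm.

**Intuition on the lower bound.** An outlier of probability $\delta$ can have size polynomial in $1/\delta$. The momentum needs about $u/\beta$ rounds to forget it. Alternatively, its owner may stay absent for about $u/p$ rounds while it remains in $c^t$. During these $Hu$ rounds, the model climbs to height $L(\gamma Hu)^2$. The example places a gently sloping plateau at that height.

Appendices A, B, and C prove Theorem 1, Theorem 2, and the corollaries.

### 4.3 Comparisons with Prior Work

Table 1: Dependence on confidence under finite-moment noise.

| Method | Federated | Additional device | Cost of confidence |
|---|---|---|---|
| SGD (Jin et al., 2026; Wu, 2026) | No | None | Polynomial in $1/\delta$, necessarily |
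| Normalized momentum (Cutkosky & Mehta, 2021) | No | Clipping | Logarithmic factor on the leading term |
| Normalized SGD (Hübler et al., 2025) | No | Large minibatches | Logarithmic factor on the leading term |
| PAdaMFed (Yan et al., 2025) | Yes | None | Expectation bound |
| NBCLT (Pan et al., 2026) | Yes | Clipping | Expectation bound |
| PAdaMFed (Corollary 1a) | Yes | None | Additive $u^2M^{-3/4}$, tight |
| PAdaMFed-VR (Corollary 1b) | Yes | None | Additive $u^2M^{-1/3}$, tight for $u\ge u_0$ |

**Comparison of results.** The closest work is Hübler et al. (2025), whose high-probability theorem does not cover momentum. Liu & Zhou (2025) analyze unclipped normalized momentum in expectation, and Kornilov et al. (2025) give high-probability bounds for sign-based methods.

For $N=S=K=1$, our algorithms are normalized SGD with momentum and normalized STORM. To our knowledge, the tail laws are new in this case too. Appendix A.3 extends the single-client momentum upper bound to noise with infinite variance.

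**Sources of the techniques.** The descent inequality is due to Cutkosky & Mehta (2020), and the second-moment recursions follow Cheng et al. (2024) and Yan et al. (2025). Turning low moments into exponential bounds is in the spirit of Catoni (2012). Bounding the trajectory by induction on a good event follows Gorbunov et al. (2020).

The lower bounds draw on three known devices: skewed noise against sign updates (Karimireddy et al., 2019), a single rare sample (Sadiev et al., 2023), and using noise to raise the objective (Drori & Shamir, 2020).

## 5 Conclusions

For large $T$, the guarantee of PAdaMFed can be strengthened at no cost in rate from an expectation to failure probability $\exp(-(SKT)^{1/4})$. The exponent cannot be improved. The obstruction is the time for which the algorithm remembers one sample, and the published variance-reduced tuning is more exposed to it.

Our lower bounds concern these two algorithms with constant tunings. The best confidence achievable by an arbitrary problem-parameter-free method is not determined here.

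## A Analysis of the Upper Bound

Let $\mathcal F_t$ be the history before round $t$, and let $\mathbb E_t$ denote expectation given $\mathcal F_t$. Put

$$G_t=\nabla f(\theta^t),\qquad \varepsilon_t=\operatorname{avg}\|g_i^{t,k}-G_t\|.$$

The proof rests on two lemmas.

**Lemma 1.** *Suppose that nonnegative $\mathcal F_t$-measurable variables $V_t,X_t$ and constants $h\ge1$, $\mu\ge0$ satisfy*

$$\mathbb E_t\varepsilon_t\le X_t,\qquad \mathbb E_tV_{t+1}\le V_t-X_t+\mu,\qquad V_t\le hX_t.\tag{A1}$$

*Then, with probability at least $1-\delta$,*

$$A_T\le\frac{2\Delta}{\gamma T}+L\gamma+16\mu+\frac{16\,\mathbb EV_0}{T}+\frac{800L\gamma h^2}{T}\log^2\frac2\delta .$$

**Lemma 2.** *Both algorithms satisfy (A1) with $h=16H$, $\mu\le C\mathcal E$, and $\mathbb EV_0\le C(H+T)\mathcal E$.*

For $T\ge H$, Theorem 1 follows from the lemmas and $\log(2/\delta)\le2u$. For $T<H$, it follows from $u\ge\log2$ and the deterministic bound

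$$A_T\le\sqrt{2L\Delta}+L\gamma T\le\frac{\Delta}{\gamma T}+\frac{2L\gamma H^2}{T}.$$

### A.1 Proof of Lemma 1

Fix a deterministic $\lambda>0$, to be chosen below. Put

$$v=\log(2/\delta),\qquad \bar X_t=\min\{X_t,\lambda\},\qquad U_t=1+\frac{V_t}{h\lambda}.$$

By (A1) and the inequality $X_t/(\lambda+X_t)\ge\bar X_t/(2\lambda)$,

$$\mathbb E_tU_{t+1}\le U_t\Big(1-\frac{X_t}{h\lambda+V_t}+\frac{\mu}{h\lambda}\Big)\le U_t\exp\Big(-\frac{\bar X_t}{2h\lambda}+\frac{\mu}{h\lambda}\Big).$$

Hence $U_t\exp\big(\sum_{s<t}(\bar X_s-2\mu)/(2h\lambda)\big)$ is a supermartingale. Since $U_T\ge1$,

$$\mathbb E\exp\Big(\frac1{2h\lambda}\sum_{t<T}\bar X_t\Big)\le\exp\Big(\frac{\mathbb EV_0+T\mu}{h\lambda}\Big).$$

By Markov's inequality, with probability at least $1-\delta/2$,

$$\sum_{t<T}\bar X_t\le2(\mathbb EV_0+T\mu)+2h\lambda v.$$

Next, $e^z\le1+2z$ on $[0,1]$, so

$$\mathbb E_t\exp\big(\min\{\varepsilon_t,\lambda\}/\lambda\big)\le\exp(2\bar X_t/\lambda).$$

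The same argument gives $\sum_{t<T}\min\{\varepsilon_t,\lambda\}\le2\sum_{t<T}\bar X_t+\lambda v$ with probability at least $1-\delta/2$. Therefore, with probability at least $1-\delta$,

$$\sum_{t<T}\min\{\varepsilon_t,\lambda\}\le4(\mathbb EV_0+T\mu)+5h\lambda v.\tag{A2}$$

For any vectors $G$ and $g$, the product $\langle G,\mathsf N(g)\rangle$ is at least both $\|G\|-2\|g-G\|$ and $-\|G\|$. Smoothness and (2) give

$$f(\theta^{t+1})\le f(\theta^t)-\gamma\|G_t\|+2\gamma\min\{\varepsilon_t,\|G_t\|\}+\frac{L\gamma^2}{2}.\tag{A3}$$

Now set

$$\Gamma=\Delta+\frac{TL\gamma^2}{2}+8\gamma(\mathbb EV_0+T\mu),\qquad \lambda=\max\{2\sqrt{L\Gamma},\,40L\gamma hv\}.$$

Then $\Gamma+10\gamma h\lambda v\le\lambda^2/(2L)$. On the event (A2), we claim that for every $t\le T$,

$$f(\theta^t)-\inf f+\gamma\sum_{s<t}\|G_s\|\le\frac{\lambda^2}{2L}.\tag{A4}$$

This holds at $t=0$. If it holds for all $s<t$, then $\|G_s\|^2\le2L(f(\theta^s)-\inf f)\le\lambda^2$ for those $s$. Summing (A3) and applying (A2) proves it at $t$.

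At $t=T$, (A4) gives $A_T\le\lambda^2/(2L\gamma T)$, which proves the lemma. ∎

### A.2 Proof of Lemma 2

**Control variates.** Let

$$\Phi_t=\frac1N\sum_i\|\nabla f_i(\theta^t)-c_i^{t-1}\|^2,\qquad \varphi=\frac{\sigma}{\sqrt K}+LD+\frac{L\gamma}{p}.$$

A refreshed $c_i^t$ differs from $\nabla f_i(\theta^t)$ by an average of $K$ martingale differences plus a vector of norm at most $LD$. Young's inequality gives

$$\mathbb E_t\Phi_{t+1}\le\Big(1+\frac p2\Big)\Big[(1-p)\Phi_t+p\Big(\frac\sigma{\sqrt K}+LD\Big)^2\Big]+\Big(1+\frac2p\Big)L^2\gamma^2\le\Big(1-\frac p2\Big)\Phi_t+3p\varphi^2.$$

**Momentum.** Let $e_t=g^{t-1}-G_{t-1}$ and

$$\chi_t=\frac1S\sum_{i\in\mathcal S_t}\big(\nabla f_i(\theta^t)-c_i^{t-1}\big)-(G_t-c^{t-1}).$$

Uniform sampling gives $\mathbb E_t\chi_t=0$ and $\mathbb E_t\|\chi_t\|^2\le\Phi_t/S$.

Let $\zeta_t$ be the average gradient noise of round $t$. It is evaluated at the points $\theta_i^{t,k}$ for PAdaMFed and at $\theta^t$ for PAdaMFed-VR. Given $\mathcal F_t$ and $\mathcal S_t$, it has mean zero and variance at most $\sigma^2/(SK)$. For both algorithms,

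$$e_{t+1}=(1-\beta)e_t+r_t+w_t,\qquad \|r_t\|\le\beta\rho,\qquad \mathbb E_tw_t=0,$$

with the following choices.

- For PAdaMFed, take $\rho=L\gamma/\beta+LD$, $w_t=\beta(\zeta_t+\chi_t)$, and
$$r_t=(1-\beta)(G_{t-1}-G_t)+\beta\operatorname{avg}\big(\nabla f_i(\theta_i^{t,k})-\nabla f_i(\theta^t)\big).$$

- For PAdaMFed-VR, take $\rho=LD/\beta$ and $w_t=\beta(\zeta_t+\chi_t)+(1-\beta)d_t$, where
$$r_t=\operatorname{avg}\big(\nabla F(\theta_i^{t,k};\xi_i^{t,k})-\nabla F(\theta^t;\xi_i^{t,k})\big),$$
$$d_t=\operatorname{avg}\big(\nabla F(\theta^t;\xi_i^{t,k})-\nabla F(\theta^{t-1};\xi_i^{t,k})\big)-(G_t-G_{t-1}).$$

The samples contribute at most $L^2\gamma^2/(SK)$ to the variance of $d_t$. Client selection contributes at most $L^2\gamma^2/S$, and nothing if $S=N$. Thus $\mathbb E_t\|d_t\|^2\le2L^2\gamma^2K'/(SK)$.

Define $Z_0=e_0$ and $Z_{t+1}=(1-\beta)Z_t+w_t$. Then $\|e_t-Z_t\|\le\rho$. Put

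$$\kappa=\sqrt{\beta/S}+\beta,\qquad y_t=\kappa\sqrt{\Phi_t}.$$

Let $n=3\kappa\varphi$ for PAdaMFed, and $n=3\kappa\varphi+2L\gamma\sqrt{K'/(\beta SK)}$ for PAdaMFed-VR. The preceding bounds become

$$\mathbb E_ty_{t+1}^2\le\Big(1-\frac p2\Big)y_t^2+\frac p2n^2,\qquad \mathbb E_t\|Z_{t+1}\|^2\le(1-\beta)\|Z_t\|^2+\beta(2y_t^2+n^2).\tag{A5}$$

**Local directions.** The correction (3) has norm at most $L(\gamma+D)$. Subtracting $G_t$ from the direction in (1) therefore gives

$$\mathbb E_t\varepsilon_t\le\|e_t\|+L\gamma+\beta(\sigma+LD+\sqrt{\Phi_t})+L(\gamma+D)\le\|Z_t\|+y_t+\rho',\tag{A6}$$

where $\rho'=\rho+\beta\sigma+2L(\gamma+D)$.

**The potential.** Let $\omega=4\min\{1,\beta/p\}$ and

$$a_t=\sqrt{y_t^2+n^2},\qquad b_t=\sqrt{\|Z_t\|^2+\omega y_t^2+n^2}.$$

We have $\omega p/2=2\min\{p,\beta\}$ and $2\max\{\beta-p,0\}\le\beta\omega/2$. Hence (A5) gives

$$\mathbb E_ta_{t+1}^2\le\Big(1-\frac p2\Big)a_t^2+pn^2,\qquad \mathbb E_tb_{t+1}^2\le(1-\beta)b_t^2+\beta\Big(\frac32\omega y_t^2+4n^2\Big).$$

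Apply $z\le z_0+(z^2-z_0^2)/(2z_0)$ with $z_0=a_t$ and with $z_0=b_t$. Since $a_t,b_t\ge n$ and $b_t\ge\sqrt\omega\,y_t$,

$$\mathbb E_ta_{t+1}\le a_t-\frac p4a_t+\frac p2n,\qquad \mathbb E_tb_{t+1}\le b_t-\frac\beta2b_t+\beta\Big(\frac32y_t+2n\Big).$$

Set

$$V_t=\frac{16}{p}a_t+\frac2\beta b_t,\qquad X_t=a_t+b_t+\rho',\qquad \mu=12n+\rho'.$$

The last two inequalities and (A6) give (A1) with $h=16H$. Also, $n+\rho'\le C\mathcal E$.

Finally, $\mathbb Ey_0\le n$ and $\mathbb E\|Z_0\|\le\sigma/\sqrt{NK}$. Therefore

$$\mathbb EV_0\le38Hn+\frac{2\sigma}{\beta\sqrt{NK}}\le C(H+T)\mathcal E.\qquad∎$$

### A.3 Noise with Infinite Variance

Consider PAdaMFed with $N=S=K=1$. Replace the variance bound by $\mathbb E\|\nabla F-\nabla f\|^\alpha\le\sigma^\alpha$ for some $\alpha\in(1,2]$.

We use the von Bahr–Esseen inequality in Euclidean space: $\mathbb E\|z+w\|^\alpha\le\|z\|^\alpha+2\mathbb E\|w\|^\alpha$ for fixed $z$ and centered $w$. Put $n^\alpha=2\beta^{\alpha-1}\sigma^\alpha$ and $b_t=(\|Z_t\|^\alpha+n^\alpha)^{1/\alpha}$. Then

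$$\mathbb E_tb_{t+1}^\alpha\le(1-\beta)b_t^\alpha+2\beta n^\alpha.$$

By concavity, $\mathbb E_tb_{t+1}\le b_t-\frac\beta\alpha(b_t-2n)$. Thus (A1) holds with

$$V_t=\frac{\alpha b_t}{\beta},\quad X_t=b_t+\frac{L\gamma}\beta+\beta\sigma,\quad \mu=2n+\frac{L\gamma}\beta+\beta\sigma,\quad h=\frac2\beta.$$

By Lemma 1, with probability at least $1-\delta$,

$$A_T\le C\Big(\frac\Delta{\gamma T}+\frac{L\gamma}\beta+\sigma\beta^{1-1/\alpha}+\frac{\sigma}{\beta T}+\frac{L\gamma u^2}{\beta^2T}\Big).$$

## B Analysis of the Lower Bounds

In every example, the clients are identical and the gradient noise is additive and independent of $\theta$. Assumption 1 then follows from smoothness of $f$, and the noise cancels in (3).

Given the client selections, $g_i^{t,k}$ is a linear combination of observed gradients, with coefficients summing to one. We split it into a *gradient part*, formed from the true gradients at the points actually queried, and a *noise part*. For convenience, we extend the independent draws beyond round $T-1$.

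Sections B.1 and B.2 prove Theorem 2(i). Both use the one-dimensional ramp

$$f'(\theta)=\min\{\epsilon,\max\{0,\epsilon+L\theta\}\}.$$

It is $L$-smooth, has slope $\epsilon$ on $[0,\infty)$, and satisfies $f(0)-\inf f=\epsilon^2/(2L)$. Section B.3 proves Theorem 2(ii).

### B.1 The Travel Term

Take no noise, $\theta^0=\gamma T$, and $\epsilon=\min\{\Delta/(2\gamma T),\sqrt{L\Delta}\}$. The initial gap is at most $\Delta$. Every iterate is nonnegative, so every gradient has norm $\epsilon$.

### B.2 The Noise Term

Take $\theta^0=0$ and

$$\epsilon=\min\Big\{\frac{\sigma}{256\sqrt{SKH}},\sqrt{L\Delta}\Big\},\qquad q=\frac{2^{-12}}{SKH},\qquad J=\frac{4\epsilon}{q}.$$

The noise is $-4\epsilon+J\xi$ with $\xi\sim\mathrm{Bernoulli}(q)$. It is centered and has variance at most $16\epsilon^2/q\le\sigma^2$. Call a draw with $\xi=1$ a *jump*. The initialization contains a jump with probability at most $NKq\le2^{-12}$.

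**The effect of one jump.** Consider a jump in round $s\ge0$ whose client next participates in round $s+\tau$, so that $\mathbb E\tau=1/p$. The jump enters the momentum once with weight $\beta/(SK)$, and then $\tau$ times through $c$ with weight $\beta/(NK)$. Its contribution through $-c_i$ is negative.

For $j\ge1$, its contribution to each direction in round $s+\tau+j$ is therefore at most

$$\frac{\beta J}{SK}(1+p\tau)(1-\beta)^j=\epsilon\,z_j^2,\qquad z_j:=128\sqrt{\beta H(1+p\tau)(1-\beta)^j}.$$

Let the jump assign weight $1$ to each of the rounds $s,\dots,s+\tau$, and weight $z_j$ to round $s+\tau+j$. Its expected total weight is at most

$$1+\frac1p+\frac{256\sqrt{2\beta H}}{\beta}\le512H.$$

**Counting bad rounds.** Call a round *bad* if it receives total weight at least $1$. Let $\Omega_s$ be the total weight assigned by the jumps drawn in round $s$. The sequence $(\Omega_s)_{s\ge0}$ is stationary, and $\mathbb E\Omega_s\le512H\cdot SKq=1/8$.

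The maximal ergodic inequality (see Durrett, 2019) states that a nonnegative stationary sequence satisfies

$$\mathbb P\Big(\sup_{t\ge1}\frac1t\sum_{s<t}\Omega_s>z\Big)\le\frac{\mathbb E\Omega_0}{z}.$$

Take $z=1/2$. With probability greater than $1/2$, the initialization has no jump and, for every $t$, at most $t/2$ of the first $t$ rounds are bad.

**The trajectory.** On this event, we show by induction that $\theta^t\ge0$. Suppose that $\theta^0,\dots,\theta^t\ge0$. Through round $t$, the correction (3) is nonpositive. Since $0\le f'\le\epsilon$, the gradient part of each direction is at most $2\epsilon$.

In a round that is not bad, all weights are below $1$, so the jumps contribute less than $\epsilon$ in total. The constant part of the noise contributes $-4\epsilon$. All directions are then negative, and the iterate increases by $\gamma$.

In a bad round, the iterate decreases by at most $\gamma$. Hence $\theta^{t+1}\ge0$. Every iterate thus has gradient norm $\epsilon$, which together with B.1 proves part (i). ∎

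### B.3 The Confidence Term

**The objective.** Put

$$m=\lfloor Hu/200\rfloor,\qquad R=\gamma\min\{m,T\},\qquad r=\min\Big\{\frac{R^2}{\gamma T},\sqrt{\frac\Delta L}\Big\}.$$

The hypotheses give $m\ge8$ and $m\ge Hu/400$. Also, $r\le R\le\gamma T$. Let $f(x,y)=\phi(x)\psi(y)$, where

$$\phi(0)=0,\qquad \phi'(x)=\frac L2\max\{0,R-|x-R|\},\qquad \psi(y)=\frac{2+\sin(y/(\gamma T))}{3}.$$

The function $f$ is nonnegative and continuously differentiable. Almost everywhere, $|f_{xx}|\le L/2$ and $|f_{xy}|,|f_{yy}|\le L/6$, so $f$ is $L$-smooth. Moreover,

$$\|\nabla f\|\le LR\le\bar G:=T\sqrt{L\Delta}.$$

Start at $\theta^0=(r+\gamma,0)$, where $f(\theta^0)\le L(r+\gamma)^2/4\le\Delta$. Write $\theta^t=(x^t,y^t)$. For $t<T$ we have $|y^t|\le\gamma T$, and hence $\psi'(y^t)\ge1/(6\gamma T)$.

If $r\le x^t\le R$, then $f_x(\theta^t)\ge Lr/6$. If $x^t\ge R$, then $f_y(\theta^t)\ge LR^2/(24\gamma T)$. Therefore

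$$x^t\ge r\quad\Longrightarrow\quad\|\nabla f(\theta^t)\|\ge Lr/24.\tag{B1}$$

**The noise.** Let $q=\sqrt\delta$ and $J=\sigma\delta^{-1/4}$. The noise acts on the first coordinate. It equals $\pm J$ with probability $q/2$ each and is zero otherwise.

Let $\mathcal A$ be the event that the first initialization draw of client 1 equals $-J$ and all other draws through round $T-1$ vanish. There are at most $2NKT$ draws and $q\le1/(4NKT)$, so $\mathbb P(\mathcal A)\ge q/4$. Drawing samples in advance for all clients makes $\mathcal A$ independent of the client selections. We work on $\mathcal A$ and put $W=J/(NK)$.

By induction on (1)–(3), the gradient part of a direction in round $t<T$ has norm at most

$$3\bar G+2(t+1)\bar G\le5T\bar G.$$

Call a round *forced* if the first coordinate of every noise part is at most $-15T\bar G$. In a forced round, each $-\mathsf N(g_i^{t,k})$ has first coordinate at least $1/2$. All local iterates then move right, and $x^{t+1}-x^t\in[\gamma/2,\gamma]$.

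The condition $u\ge u_0$ gives

$$\frac W2\delta^{1/10}=\frac{\sigma\delta^{-3/20}}{2NK}\ge15T\bar G.\tag{B2}$$

All claims about the trajectory below are restricted to rounds before $T$.

**Case 1: $\beta\le p/2$.** Here $H=1/\beta$. Require that client 1 participate in round $0$, and that every client participate in some round among $6m,\dots,7m-1$.

Since $pm\ge u/200$, the second requirement fails with probability at most $Ne^{-pm}\le1/2$. Together with $\mathcal A$, both requirements hold with probability at least $qp/8>\delta$.

After round $0$, the outlier has left the control variates, and the noise part of $g^0$ is $-W(1-\beta/p)$. For $1\le t<7m$, each direction therefore has noise part

$$-W(1-\beta/p)(1-\beta)^t\le-\frac W2e^{-14\beta m}\le-\frac W2\delta^{1/10}.$$

These rounds are forced by (B2). Round $0$ decreases $x$ by at most $\gamma$, so

$$x^t\ge r+\gamma(t-1)/2\qquad(1\le t\le7m).$$

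In rounds $6m,\dots,7m-1$, all query points, including $\theta^{t-1}$, have first coordinate at least $2R$. There $f_x=0$. At the end of these rounds, every control variate has first coordinate zero, and the momentum has negative first coordinate.

By induction over later rounds and local steps, the first coordinate of $g_i^{t,k}$ equals $1-\beta$ times that of $g^{t-1}$. No iterate moves left again. Thus $x^t\ge r$ for every $t<T$, and (B1) gives

$$Q_{\min}(\delta)\ge Lr/24.$$

**Case 2: $\beta>p/2$.** Here $4\le H<2/p$, so $p<1/2$ and $pm\le u/100$. Require that client 1 be absent from the first $7m$ rounds. Together with $\mathcal A$, this has probability at least

$$\frac q4e^{-14pm}\ge\frac{\delta^{0.64}}4>\delta.$$

In these rounds, the noise parts of $c$, of $g$, and of all directions equal $-W$. The rounds are therefore forced.

If $T\le3m$, then (B1) applies to every iterate. Otherwise $R=\gamma m$. The iterate starts with $x^0\le R+\gamma$ and passes $3R/2$ by round $3m$, in steps of length at most $\gamma$. At least $m/2-2\ge m/4$ iterates therefore have first coordinate in $[R,3R/2]$, where $f_x\ge LR/12$. In either situation,

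$$Q(\delta)\ge Lr/48.$$

**Conclusion.** If $m\le T$, then $Lr\ge c\min\{\sqrt{L\Delta},L\gamma H^2u^2/T\}$, as required.

If $m>T$, then $Lr=\min\{L\gamma T,\sqrt{L\Delta}\}$. Either this equals $\sqrt{L\Delta}$, or $\Delta/(\gamma T)>\sqrt{L\Delta}$ and B.1 gives $Q_{\min}\ge\sqrt{L\Delta}/2$. This proves part (ii). ∎

## C Proofs of the Corollaries

### C.1 Proof of Corollary 1

For both tunings, the condition on $T$ gives $\beta\le p/4$ and $\gamma^2\le1/T\le\Delta/L$. Hence $H=1/\beta\ge4$, and Theorem 2(ii) applies to $Q_{\min}$ whenever $u\ge u_0$.

For PAdaMFed,

$$\frac1{\gamma T}=\frac\gamma\beta=\sqrt{\frac\beta{SK}}=M^{-1/4},\qquad \frac{\gamma H^2}{T}=M^{-3/4}.$$

Each of $\beta$, $1/(\beta T)$, $D$, and $\gamma/p$ is at most $M^{-1/4}$. Theorem 1 gives the upper bound, and Theorem 2 gives the lower bound for $u\ge u_0$.

If $u<u_0$, then $N\le T$ implies $u^2=O(\log^2(2M))=O(M^{1/2})$, with constants depending only on $L,\Delta,\sigma$. Theorem 2(i) then suffices.

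For PAdaMFed-VR,

$$\frac1{\gamma T}=\frac1{\beta T}=\sqrt{\frac\beta{SK}}=\frac{\gamma H^2}{T}=M^{-1/3},$$

and both $\beta$ and $D/\beta$ are at most $M^{-1/3}$. The quantity $(\sqrt{\beta/S}+\beta)\gamma/p$ is at most $2\gamma$ if $S=N$, and at most $(\sqrt K+1)M^{-1/3}$ otherwise. Thus $\mathcal E\le C(\sigma+L\sqrt{K'})M^{-1/3}$, and the two theorems give the claim. ∎

### C.2 Proof of Corollary 2

Suppose that $Q_{\min}(\delta)\le\epsilon$. If the constant in the condition on $\epsilon$ is small enough, Theorem 2(i) forces

$$H\ge\frac{c\sigma^2}{SK\epsilon^2}\ge\frac4p.$$

Thus $\beta=1/H\le p/4$, and Theorem 2(ii) applies to $Q_{\min}$. The two parts of that theorem give

$$\frac\Delta{\gamma T}\le C\epsilon,\qquad \frac{L\gamma H^2u^2}{T}\le C\epsilon.$$

Multiplying these inequalities yields $T\ge c\sqrt{L\Delta}\,Hu/\epsilon\ge cT_\star$.

For the converse, take $\beta=SK\epsilon^2/\sigma^2$, $\gamma=\beta\sqrt{\Delta/L}/u$, and $\eta=\beta\epsilon/(LK)$. For small $\epsilon$, we have $H=1/\beta$ and $L\gamma^2\le\Delta$. Each of

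$$\frac{\Delta}{\gamma T},\qquad \frac{L\gamma H^2u^2}{T},\qquad \sigma\sqrt{\frac\beta{SK}},\qquad \frac{LD}\beta$$

is at most $\epsilon$. For PAdaMFed, also $L\gamma/\beta=\sqrt{L\Delta}/u\le\epsilon$.

With $L,\Delta,\sigma,N,S,K$ fixed, every remaining term of $\mathcal E$ is $O(\epsilon^2+\epsilon/u)$. Since $u\to\infty$ as $\epsilon\to0$, these terms are eventually below $\epsilon$. Theorem 1 completes the proof. ∎
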